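# A Cycle of Relaxation Factors Makes SIMPLE Converge in O(log(1/h)) Steps for Staggered-Grid Oseen Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SIMPLER iteration consists of the two limiting cases of SIMPLE with relaxation factors $\alpha_u+\alpha_p=1$. We fill the range between them with a geometric cycle of factors. Consider the linear Stokes or Oseen equations with no-slip walls, on a uniform staggered grid over any finite union of unit cubes, with exact inner solves. We prove that $O(\log(1/h))$ SIMPLE steps reduce the error by any fixed factor. As a preconditioner, these steps move the whole spectrum into a prescribed disc around 1. The constants depend on the dimension, the width of the domain and the Reynolds number, but not on the length, topology or inf-sup constant of the domain. With constant relaxation factors, by contrast, the convergence factor for the Stokes equations is at least $1-Ch$. The upper bound follows from an algebraic theorem, under whose hypotheses the logarithm is necessary.

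**Key words.** SIMPLE, SIMPLER, under-relaxation, preconditioning, eigenvalues, Oseen equations.

**AMS subject classification.** 65F08, 65F10, 65N22

## 1 Introduction.

This paper determines how much the SIMPLE method can gain from varying its relaxation factors when it is applied to

$$\begin{pmatrix}Q&G\\G^T&O\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}b_1\\b_2\end{pmatrix}.\tag{1.1}$$

Here $Q\in\mathbb R^{n\times n}$ has a positive definite symmetric part, and $G\in\mathbb R^{n\times m}$ has rank $m<n$. The unknowns are the velocity $u$ and the pressure $p$ of a linearized incompressible flow.

SIMPLE and SIMPLER [13] were used as Krylov preconditioners in [19]. Li and Vuik [8] showed that the SIMPLER preconditioned matrix has the eigenvalue 1 and the eigenvalues of a product $M_{22}\widehat M_{22}$. The factors are diagonal blocks of a scaled form of $Q$ and of its inverse. They observed a cluster near 1 and hoped for practical bounds. The same product governs the scaled BFBt preconditioner. Elman [3] found BFBt to be exact for periodic constant-coefficient problems and mesh dependent for other boundary conditions. The remedies in [4, 16] change the weights near the walls.

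We leave SIMPLE unchanged and let its relaxation factors run through

$$(\alpha_u,\alpha_p)=(1-2^{-j},\,2^{-j}),\qquad j=1,2,\dots,J-1,J,J-1,\dots,2,1,\tag{1.2}$$

using each pair $k$ times. Our main result, Theorem 4.1, concerns staggered-grid Oseen problems with no-slip walls on unions of unit cubes. For $J=2\log_2(1/h)$ and $k\ge k_0$, one cycle reduces the error by a factor $Ck^{-\gamma}$. The constants $k_0$, $C$ and $\gamma>0$ depend only on the dimension, the width of the domain and the Reynolds number. Section 5 shows that constant factors need order $1/h$ steps for the Stokes equations, however they are tuned.

The rule $\alpha_u+\alpha_p=1$ is classical [5]. It makes SIMPLE a Douglas–Rachford iteration [10]. The general bounds for that iteration with a fixed parameter involve the square root of a condition number [6], and variable parameters are studied in [11]. Geometric cycles go back to the ADI method [14]. Their classical analysis needs commuting matrices [1], and Widlund [20] treated a noncommutative case. Relaxation schedules for the Jacobi method appear in [22]. In our problem the walls destroy commutativity and $Q$ is nonsymmetric. We know of no earlier logarithmic bound for SIMPLE.

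Other preconditioners give mesh-independent bounds. The standard ones [18] depend on the inf-sup constant, which degenerates in long channels, and [17, 21] adapt the pressure preconditioner to the geometry. The cycle (1.2) uses no pressure operator other than that of SIMPLE.

We abbreviate (1.1) as $Ax=b$ and put $D=\operatorname{diag}(Q)$. Sections 2 and 3 remain valid for any symmetric positive definite (SPD) matrix $D$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\sigma(\cdot)$ and $\mathcal W(\cdot)$ are the spectrum and the numerical range. We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ if also $b\lesssim a$. Each section specifies what $C$ may depend on. All inner systems are solved exactly.

## 2 Description of the cycle and its relation to SIMPLER.

Put $\tau=(1-\alpha_u)/\alpha_u$ and $\omega=\alpha_p/\alpha_u$. One SIMPLE step is

$$\begin{aligned}(Q+\tau D)\tilde u&=b_1-Gp+\tau Du,& G^TD^{-1}G\,\delta p&=G^T\tilde u-b_2,\\ u^+&=\tilde u-D^{-1}G\,\delta p,& p^+&=p+\omega\,\delta p.\end{aligned}\tag{2.1}$$

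The usual pressure correction, formed with the relaxed diagonal $D/\alpha_u$, is $\delta p/\alpha_u$. After any step the error $e=(e_u,e_p)$ satisfies $G^Te_u=0$. We call such errors *admissible*.

Following [8], take an orthogonal matrix $U$ whose first $m$ columns span the range of $D^{-1/2}G$, and set

$$M=U^TD^{-1/2}QD^{-1/2}U,\qquad \widehat M=M^{-1}.$$

Subscripts 1 and 2 refer to blocks of sizes $m$ and $n-m$. An admissible error has coordinates $(g,v)$ defined by

$$U^TD^{-1/2}Ge_p=(g,0),\qquad U^TD^{1/2}e_u=(0,v).$$

We measure it in the norm

$$\|e\|_*^2=e_u^TQe_u+e_p^TG^TD^{-1}Ge_p=\langle M_{22}v,v\rangle+|g|^2.$$

In these coordinates (2.1) reads

$$w=(M+\tau I)^{-1}(-g,\tau v),\qquad g^+=g+\omega w_1,\qquad v^+=w_2.\tag{2.2}$$

Now let $\alpha_u+\alpha_p=1$, so that $\omega=\tau$. In the variable $z=(-\tau^{-1/2}g,\tau^{1/2}v)$ the step becomes

$$z^+=Tz,\qquad T=\begin{pmatrix}I-X_{11}&-X_{12}\\X_{21}&X_{22}\end{pmatrix},\qquad X=(I+M/\tau)^{-1}.\tag{2.3}$$

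The limits of (2.2) are

$$(g,v)\mapsto(-M_{12}v,\,v)\quad(\tau\to\infty),\qquad (g,v)\mapsto(g,\,-\widehat M_{21}g)\quad(\tau\to0).\tag{2.4}$$

Their composition sends $v$ to $\widehat M_{21}M_{12}v=(I-\widehat M_{22}M_{22})v$. By [8, (2.7)], this is the velocity error after one SIMPLER step. We have obtained the following description.

**Proposition 2.1.** *For admissible errors and $\alpha_u+\alpha_p=1$,*

1. *a SIMPLE step is given by (2.3), and*
2. *the limiting step $\alpha_u\to0$, followed by the limiting step $\alpha_u\to1$, produces the same velocity as one SIMPLER step.*

The cycle (1.2) uses the intermediate values $\tau=1/(2^j-1)$ and has $k(2J-1)$ steps. We denote its error propagation matrix by $E$. Starting the cycle from zero defines a preconditioner $P^{-1}$ with $E=I-P^{-1}A$.

## 3 The spectrum of the cycle preconditioned matrix.

Assume that there are an SPD matrix $L$ and a number $K\ge1$ with the following properties.

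**(H1)** $\langle Lx,x\rangle\le K\langle Mx,x\rangle$ and $|Mx|+|M^Tx|\le K|Lx|$ for all $x$.

**(H2)** For all $t>0$ and all $x$ with $x_1=0$,
$$\min_{y:\ y_1=0}\big(|x-y|^2+t|Ly|^2\big)\le K\min_{y}\big(|x-y|^2+t|Ly|^2\big).$$

**(H3)** $\sigma(L)\subset[2^{-J}/K,\ K]$.

Condition (H2) says that a divergence-free field can be smoothed almost optimally without leaving the divergence-free fields. It is the K-closedness of interpolation theory [15], and related conditions occur for the time-dependent Stokes problem [12]. In this section all constants depend only on $K$.

Call $Y$ *sectorial* if $0<|\zeta|\lesssim\operatorname{Re}\zeta$ on $\mathcal W(Y)$. We use three known facts.

(a) If $f$ is scalar or matrix valued and holomorphic near $\mathcal W(Y)$, then $\|f(Y)\|\le(1+\sqrt2)\max_{\mathcal W(Y)}\|f\|$; see [2]. This is how we bound functions of sectorial matrices below.

(b) If $Y_0,Y_1$ are sectorial and $\|Y_1^tFY_0^{-t}\|\lesssim1$ for two values $t\in[-1,1]$, the same holds between these values. This follows from (a) and the three lines theorem for $e^{\zeta^2}Y_1^\zeta FY_0^{-\zeta}$.

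(c) If $Y$ is sectorial with symmetric part $Y_{\rm sym}$ and $0\le t<1/2$, then $|Y^tx|\approx|Y_{\rm sym}^tx|$. The constants depend only on $t$ and the sector [7, Theorem 3.1].

**Compressions of $L$.** Let $\phi(r)=r/(1+r)$. For SPD $B$,

$$\min_y\big(|x-y|^2+\langle By,y\rangle\big)=\langle\phi(B)x,x\rangle.\tag{3.1}$$

Put $L_2=((L^2)_{22})^{1/2}$ and $L_1=((L^{-2})_{11})^{1/2}$. Then (H2) states that $\phi(tL_2^2)\le K\phi(tL^2)_{22}$. With $H=(I+tL^2)^{-1}$, block inversion gives

$$\phi(tL^2)_{22}=I-H_{22},\qquad \phi(tL_2^2)=I-H_{22}+H_{21}H_{11}^{-1}H_{12}.$$

Hence $\phi(tL^2)_{22}\le\phi(tL_2^2)$, and (H2) is equivalent to

$$\|H_{11}^{-1/2}H_{12}(I-H_{22})^{-1/2}\|^2\le K-1.$$

This condition is unchanged if we replace $H$ by $I-H$ and exchange the two blocks. So (H2) also holds for $L^{-1}$ and the first block, which is the duality principle of [15]. Now integrate these matrix inequalities, using

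$$r^t=\frac{\sin\pi t}{\pi}\int_0^\infty\phi(r/a)\,a^{t-1}da,\qquad \phi(\sqrt r)=\frac1\pi\int_0^\infty\frac{\phi(r/a)\,da}{\sqrt a\,(1+a)},\tag{3.2}$$

where $0<t<1$. For $0\le t\le1$ we get

$$\begin{aligned}|L_2^tv|&\approx|L^t(0,v)|,&\phi(L_2)&\approx\phi(L)_{22},\\ |L_1^tg|&\approx|L^{-t}(g,0)|,&\phi(L_1)&\approx\phi(L^{-1})_{11}.\end{aligned}\tag{3.3}$$

**Fractional powers.** The next argument is a variant of known ones for Kato's square root problem (cf. [9]). Its perturbation step follows an idea of Šneĭberg.

Suppose that $B$ is SPD, that $\langle Yx,x\rangle\gtrsim\langle Bx,x\rangle$, and that

$$Y(\zeta)=B^{-1/2+\zeta}\,Y\,B^{-1/2-\zeta}$$

has norm $\lesssim1$ at $\zeta=\pm\epsilon_0$. Here $\epsilon_0\in(0,1/2]$ depends only on $K$. By the three lines theorem, $Y(\zeta)$ is bounded on the strip $|\operatorname{Re}\zeta|\le\epsilon_0$. In particular $Y$ is sectorial, $Y_{\rm sym}\approx B$, and $\|Y(0)^{-1}\|\lesssim1$.

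Cauchy's estimate gives $\|Y(\epsilon)-Y(0)\|\lesssim\epsilon$ for small $\epsilon$. So $Y(\epsilon)^{-1}$ is bounded for a fixed small $\epsilon>0$. With $s=1/2+\epsilon$ this means

$$|B^sx|\approx|B^{s-1}Yx|.$$

By (b) and (c), $|(Y^T)^{1-s}x|\approx|B^{1-s}x|$. Transposing gives $|Y^{s-1}x|\approx|B^{s-1}x|$. Therefore $|B^sx|\approx|Y^sx|$. The same holds for $Y^T$. Transposing again and using (b), we find

$$|Y^tx|\approx|B^tx|\approx|(Y^T)^tx|,\qquad|t|\le s.\tag{3.4}$$

By (H1) and (3.3), this argument applies to $(Y,B)=(M,L)$ and $(M_{22},L_2)$, with $\epsilon_0=1/2$.

It also applies to $(\widehat M_{11},L_1)$. Indeed,
$$\langle M^{-1}x,x\rangle\gtrsim|L^{1/2}M^{-1}x|^2\gtrsim|L^{-1/2}x|^2,$$
which gives coercivity by (3.3). With the exponent $s$ found for $M$, and $t\in\{s,1-s\}$, we also have

$$|\langle\widehat M_{11}g,g'\rangle|\le|M^{-t}(g,0)|\,|(M^T)^{t-1}(g',0)|\lesssim|L_1^tg|\,|L_1^{1-t}g'|.$$

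Taking the smallest of the three exponents, we have proved the following.

**Proposition 3.1.** *Under (H1) and (H2), the matrices $M$, $M_{22}$ and $\widehat M_{11}$ are sectorial. There is $s\in(1/2,1)$, depending only on $K$, such that for $0\le t\le s$*

$$|M_{22}^tv|\approx|L_2^tv|\approx|M^t(0,v)|,\qquad|\widehat M_{11}^tg|\approx|L_1^tg|\approx|M^{-t}(g,0)|.$$

*The same holds with $M^T$ in place of $M$.*

**One step.** We compare $T$ with a block diagonal matrix $S$. Define

$$N_\tau=\operatorname{diag}(\tau\widehat M_{11},\,M_{22}/\tau),\qquad S=(I+N_\tau)^{-1},\qquad \Theta=I-S=\operatorname{diag}(\Theta_1,\Theta_2).$$

The matrices $S$ belonging to different $\tau$ commute. Conditions (H1) and (H2) survive division of $M$ and $L$ by $\tau$. We may therefore take $\tau=1$ until Proposition 3.2.

Given $z$, put $x=Xz$, so that $z=x+Mx$. Then $Tz=((Mx)_1,x_2)$ and $z-Tz=(x_1,(Mx)_2)$. Hence

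$$\mathcal D(z):=\langle z-Tz,z\rangle=|z-Tz|^2+\langle Mx,x\rangle.\tag{3.5}$$

In particular $\|T\|\le1$. The vectors $(0,z_2)-x$ and $(z_1,0)-Mx$ both have norm $|z-Tz|$. Moreover,

$$|L^{1/2}x|^2+|L^{-1/2}Mx|^2\lesssim\langle Mx,x\rangle.$$

By (3.1) and (3.3), it follows that

$$\langle\phi(L_2)z_2,z_2\rangle+\langle\phi(L_1)z_1,z_1\rangle\lesssim\mathcal D(z).$$

By (3.1) again, $z_2=z'+z''$ with $|z'|^2+|L_2^{1/2}z''|^2\lesssim\mathcal D(z)$. Proposition 3.1 gives

$$|\Theta_2^{1/2}z_2|\lesssim|z'|+|M_{22}^{1/2}z''|\lesssim\mathcal D(z)^{1/2}.$$

The first block and the transposes are handled in the same way. Thus

$$|\Theta^{1/2}z|^2+|(\Theta^T)^{1/2}z|^2\lesssim\mathcal D(z).\tag{3.6}$$

Next we estimate $X_{21}$. Identify $g$ with $(g,0)$ and $v$ with $(0,v)$. Split $g=g'+g''$ and $v=v'+v''$, where $g'=\Theta_1g$ and $v'=\Theta_2^Tv$. The functions $\phi(\zeta)^{1-s}$ and $(1+\zeta)^{s-1}$ are bounded in the right half plane. So Proposition 3.1 yields

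$$|g'|+|M^{-s}g''|\lesssim|\Theta_1^sg|,\qquad|v'|+|(M^T)^sv''|\lesssim|(\Theta_2^T)^sv|.$$

Since $\langle g',v''\rangle=0$ and $I-X=MX$, we can write

$$\begin{aligned}\langle Xg,v\rangle={}&\langle Xg',v'\rangle+\langle(XM^s)M^{-s}g'',v'\rangle\\&+\langle XM^{-s}g'',(M^T)^sv''\rangle-\langle XM^{1-s}g',(M^T)^sv''\rangle.\end{aligned}$$

The matrices $X$, $XM^s$ and $XM^{1-s}$ are bounded. This argument, and the same one for $M^T$, give

$$\|\Theta_2^{-s}X_{21}\Theta_1^{-s}\|+\|\Theta_1^{-s}X_{12}\Theta_2^{-s}\|\lesssim1.\tag{3.7}$$

Block inversion of $X=(I+M)^{-1}$ and of $I-X=(I+\widehat M)^{-1}$ shows that

$$T-S=\begin{pmatrix}X_{12}(I-X_{22})^{-1}X_{21}&-X_{12}\\X_{21}&X_{21}X_{11}^{-1}X_{12}\end{pmatrix}.$$

The two matrices inverted here are the diagonal blocks of $I-T$. If $X_{11}g=\Theta_1^{1/2}f$, then (3.6) gives

$$|\Theta_1^{1/2}g|^2+|(\Theta_1^T)^{1/2}g|^2\lesssim|f|\,|(\Theta_1^T)^{1/2}g|.$$

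So $\Theta_1^{1/2}X_{11}^{-1}\Theta_1^{1/2}$ is bounded, and likewise $\Theta_2^{1/2}(I-X_{22})^{-1}\Theta_2^{1/2}$. Together with (3.7) and $s>1/2$, this proves

$$\|\Theta^{-s}(T-S)\Theta^{-s}\|\lesssim1.\tag{3.8}$$

**Repeated steps.** By (3.8), the matrix $\Theta^{-1/2}(I-T)\Theta^{-1/2}$ is bounded. Hence (3.5) and (3.6) show that every $\zeta\in\mathcal W(I-T)$ satisfies $|\zeta|^2\le\operatorname{Re}\zeta$ and $|\zeta|\lesssim\operatorname{Re}\zeta$. It follows that $|1-\zeta|^2\le1-c|\zeta|$, and (a) gives

$$\|(I-T)T^j\|\lesssim(j+1)^{-1}.$$

Apply (3.6) to $T^jz$ and to $(T^T)^jz$. This bounds both $\|\Theta^{1/2}T^j\|$ and $\|T^j\Theta^{1/2}\|$ by $C(j+1)^{-1/2}$. Consequently

$$\|\Theta^sT^j\Theta^s\|\lesssim(j+1)^{-1},\qquad\|\Theta^tS^j\|\lesssim(j+1)^{-t}\quad(0\le t\le2),\tag{3.9}$$

where the second bound comes directly from (a).

Write $s=1/2+2\eta$ and $F=\Theta^{1/2-\eta}(T^k-S^k)\Theta^{-1/2-\eta}$. Telescoping twice gives

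$$T^k-S^k=\sum_{l+i=k-1}S^l(T-S)S^i+\sum_{l+j+i=k-2}S^l(T-S)T^j(T-S)S^i.$$

After (3.8) is inserted, the outer factors in $F$ are $\Theta^{1+\eta}S^l$ and $\Theta^\eta S^i$. By (3.9),

$$\|F\|\lesssim\sum_{l+i=k-1}\frac{1}{(l+1)^{1+\eta}(i+1)^\eta}+\sum_{l+j+i=k-2}\frac1{(l+1)^{1+\eta}(j+1)(i+1)^\eta}.$$

Convolving $(i+1)^{-\eta}$ with $(j+1)^{-1}$ costs a logarithm. Convolving with $(l+1)^{-1-\eta}$ preserves the order. This proves the next statement.

**Proposition 3.2.** *Under (H1) and (H2), for all $\tau>0$ and $k\ge1$,*

$$T^k=S^k+\Theta^{\eta-1/2}F\,\Theta^{\eta+1/2},\qquad\|F\|\lesssim k^{-\eta}\log(k+1).$$

**The whole cycle.** Adding up the errors of the stages would lose a factor $J$. We avoid this loss by using the weights $\Theta^\eta$ in Proposition 3.2.

Let $\tau_1,\dots,\tau_r$, with $r=2J-1$, be the parameters of the stages. Thus $\tau_1=\tau_r=1$. The vector

$$x=(-\widehat M_{11}^{1/2}g,\ M_{22}^{1/2}v)=N_\tau^{1/2}z$$

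does not depend on $\tau$. Let $x^{(i)}$ be its value after stage $i$. By Proposition 3.2,

$$x^{(i)}=(I+N_{\tau_i})^{-k}x^{(i-1)}+a_iF_i\,\xi_i,\qquad\xi_i:=b_ix^{(i-1)}.\tag{3.10}$$

Here $a_i=a(N_{\tau_i})$ and $b_i=b(N_{\tau_i})$, with

$$a(\zeta)=\zeta^\eta(1+\zeta)^{1/2-\eta},\qquad b(\zeta)=\zeta^\eta(1+\zeta)^{-1/2-\eta}.$$

By (H1), (H3) and the coercivity of $M^{-1}$ shown above,

$$|\lambda|\gtrsim1\ \text{ on }\mathcal W(\widehat M_{11}),\qquad2^{-J}\lesssim|\lambda|\lesssim1\ \text{ on }\mathcal W(M_{22}).\tag{3.11}$$

From now on $S$ is taken at $\tau=1$. Then (3.11) and Proposition 3.1 give $|S^{1/2}x|\approx\|e\|_*$.

Put $y=S^{1/2}x^{(0)}$, $\mathcal F=\operatorname{diag}(F_i)$ and $\Phi_{li}=\prod_{i<j<l}(I+N_{\tau_j})^{-k}$. Solving the recursion (3.10) gives

$$\xi=\mathcal Iy+\mathcal K\mathcal F\xi,\qquad S^{1/2}x^{(r)}=\Phi_{r+1,0}\,y+\mathcal O\mathcal F\xi.\tag{3.12}$$

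The block column $\mathcal I$, the strictly lower triangular block matrix $\mathcal K$ and the block row $\mathcal O$ have entries

$$\mathcal I_l=b_l\Phi_{l0}S^{-1/2},\qquad\mathcal K_{li}=b_l\Phi_{li}a_i,\qquad\mathcal O_i=S^{1/2}\Phi_{r+1,i}\,a_i.$$

Each of $\mathcal I,\mathcal K,\mathcal O$ is the direct sum of a matrix valued function of $\widehat M_{11}$ and one of $M_{22}$. By (a), it suffices to bound them with $N_{\tau_i}$ replaced by a scalar $\zeta_i$. Here either $\zeta_i=\tau_i\lambda$ with $\lambda\in\mathcal W(\widehat M_{11})$, or $\zeta_i=\lambda/\tau_i$ with $\lambda\in\mathcal W(M_{22})$.

The numbers $|\zeta_i|$ form two monotone sequences with consecutive ratios between 2 and 3. Since $|b(\zeta)|\le\min(|\zeta|^\eta,|\zeta|^{-1/2})$, we have

$$\sum_i|b_i|^2\lesssim1,\qquad\frac{|a_i|}{|1+\zeta_{i+1}|}\lesssim|b_i|,\qquad|b_{i+1}a_i|\lesssim1.$$

Using $|1+\zeta_j|\ge1$, and writing $\delta$ for the Kronecker symbol, we obtain

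$$|\mathcal K_{li}|\lesssim|b_l||b_i|+\delta_{l,i+1},\qquad|\mathcal I_l|\lesssim|b_l|+\delta_{l1},\qquad|\mathcal O_i|\lesssim|b_i|+\delta_{ir}.$$

Hence $\|\mathcal I\|+\|\mathcal K\|+\|\mathcal O\|\lesssim1$, uniformly in $J$ and $k$.

By (3.11), $\operatorname{Re}\zeta_1\gtrsim1$ in the first case and $\operatorname{Re}\zeta_J\gtrsim1$ in the second. So $\|\Phi_{r+1,0}\|\lesssim(1+c)^{-k}$. For large $k$ we have $\|\mathcal K\mathcal F\|\le1/2$. Then (3.12) gives $|\xi|\lesssim|y|$ and

$$|S^{1/2}x^{(r)}|\lesssim\big((1+c)^{-k}+k^{-\eta}\log(k+1)\big)|y|.$$

Finally, the range of $E$ is admissible, so every eigenvector for a nonzero eigenvalue is admissible. With $\gamma=\eta/2$, we have proved the algebraic result.

**Theorem 3.3.** *Assume (H1)–(H3). There are $k_0,C,\gamma>0$, depending only on $K$, such that for $k\ge k_0$ the cycle (1.2) satisfies*

1. *$\|Ee\|_*\le Ck^{-\gamma}\|e\|_*$ for every admissible error $e$, and*
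2. *$|\lambda-1|\le Ck^{-\gamma}$ for every $\lambda\in\sigma(AP^{-1})$.*

## 4 The Stokes and Oseen equations on a staggered grid.

Let $d\ge2$, and let $\Omega$ be a finite union of unit cubes of the integer lattice, called *blocks*. We say that $\Omega$ has *width at most $\Lambda$* if every cube made of $\Lambda^d$ blocks contains a block outside $\Omega$. No further regularity is assumed.

Divide the blocks into cells of side $h=2^{-q}$, $q\ge4$. Index all cells by $x\in\mathbb Z^d$, and let $\Omega_h$ be the set of those in $\Omega$. A *field* $u$ has a value $u_i(x)$ on the face between $x$ and $x+e_i$. The velocity space $V$ consists of the fields that vanish except on faces between two cells of $\Omega_h$. Put

$$\operatorname{div}u(x)=\sum_i\big(u_i(x)-u_i(x-e_i)\big),\qquad Z=\{u\in V:\operatorname{div}u=0\}.$$

We take $G^T=-\operatorname{div}$, with one pressure fixed in each component of $\Omega_h$. The symbols $\nabla$ and $\Delta$ denote undivided differences on the whole lattice, so $|\nabla^2u|=|\Delta u|$. Scaling the equations in this way does not change the iteration. Our only assumption on $Q$ is

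$$|\nabla u|^2\le\beta\langle Qu,u\rangle,\qquad|Qu|+|Q^Tu|\le\beta|\Delta u|\qquad(u\in V).\tag{4.1}$$

Example 4.1 verifies it for the Oseen matrix. In this section constants depend only on $d$, $\Lambda$ and $\beta$. Testing (4.1) with coordinate vectors shows that $D\approx I$.

**A smoothing estimate.** Let $Y$ be $V$ or $Z$. We claim that for every $u\in Y$, every square summable field $w$ and every $\ell>0$, there is $v\in Y$ with

$$|u-v|+\ell^2|\Delta v|\lesssim\mathcal E:=|u-w|+\ell^2|\Delta w|.\tag{4.2}$$

First let $\ell$ be a power of two with $2\le\ell\le1/h$. Divide all blocks into *boxes* of $\ell^d$ cells. Let $\Sigma$ be the set of cells within distance $C_1\ell$ of the complement of $\Omega_h$, for a fixed $C_1$.

Cover $\Sigma$ by cubes $\Gamma$ of side $\approx\ell$ with bounded overlap, each containing a box outside $\Omega_h$. Two applications of Poincaré's inequality give an affine field $\pi$ with

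$$|u-\pi|_\Gamma\lesssim|u-w|_\Gamma+\ell^2|\nabla^2w|_\Gamma.$$

On the exterior box $u=0$, and the norm of $\pi$ on that box controls $|\pi|_\Gamma$. Summing over $\Gamma$ gives

$$|u|_\Sigma\lesssim\mathcal E.\tag{4.3}$$

For $\ell=1/h$ and $C_1\approx\Lambda$, the set $\Sigma$ contains all cells. This proves (4.2) for $\ell\ge1/h$, with $v=0$. Taking $w=u$ also gives

$$h^2|u|\lesssim|\Delta u|,\qquad h|\nabla u|\le h\,|u|^{1/2}|\Delta u|^{1/2}\lesssim|\Delta u|.\tag{4.4}$$

For $\ell\le8$, (4.2) holds with $v=u$. After rounding, it remains to treat powers of two with $8\le\ell\le1/h$. We now take $C_1=2$.

Call $x$ a *core cell* if the cube of radius $\ell/8$ around $x$ lies in $\Omega_h$. Let $\kappa\ge0$ be an even kernel of sum 1, supported in the cube of radius $\ell/8$ around the origin, with $\max|\nabla^j\kappa|\lesssim\ell^{-d-j}$ for $j\le2$. Convolution with $\kappa$ commutes with $\operatorname{div}$. It maps fields supported on faces between core cells into $V$. The Fourier transform gives

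$$|u-\kappa*u|+\ell^2|\Delta(\kappa*u)|\lesssim\mathcal E.$$

Choose a cutoff $0\le\chi\le1$ with $\max|\nabla\chi|\lesssim1/\ell$. Let it vanish within distance $\ell/4$ of the complement of $\Omega_h$ and equal 1 beyond distance $\ell$. Put $u'=(1-\chi)u$. By (4.3),

$$|\kappa*u'|+\ell^2|\Delta(\kappa*u')|\lesssim|u|_\Sigma\lesssim\mathcal E.$$

So $v=\kappa*(\chi u)$ proves (4.2) for $Y=V$.

For $Y=Z$ we must restore zero divergence, and we do so by rerouting flux through the core. The function $f=\operatorname{div}u'=-\operatorname{div}(\chi u)$ is supported in the core. Since $\operatorname{div}u=0$, it satisfies $\ell|f|\lesssim|u|_\Sigma$.

For each box $B\subset\Omega_h$ choose a central cell $c_B$, and write $c(x)=c_B$ for $x\in B$. We need two kinds of paths.

- A core cell $x$ is joined to $c(x)$ by a coordinatewise monotone path in the core. Indeed, along such a path the cube of radius $\ell/8$ meets no new box.
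- The central cells of two boxes in $\Omega_h$ with a common face are joined by a straight path in the core.

Let $\operatorname{dist}_\Omega$ be the graph distance in $\Omega_h$. Suppose that $\operatorname{dist}_\Omega(x,B)\le\ell$. Then the box of $x$ is linked to $B$ by a chain of boundedly many face-adjacent boxes in $\Omega_h$. Hence $c(x)$ is joined to $c_B$ by a core path of length $\lesssim\ell$. So is $x$, if it is a core cell. Write $[x,x']$ for the unit flow along such a path, so that $\operatorname{div}[x,x']=\delta_x-\delta_{x'}$.

Normalize the functions $(1-\operatorname{dist}_\Omega(\cdot,B)/\ell)_+$ to a partition of unity $\psi_B$ on $\Omega_h$. Each $\psi_B$ changes by at most $C/\ell$ between adjacent cells of $\Omega_h$. Define

$$y=\sum_{x,B}\psi_B(x)f(x)\,[x,c_B]+\sum_{x,i,B}u_i'(x)\big(\psi_B(x)-\psi_B(x+e_i)\big)\,[c_B,c(x)].$$

Summation by parts gives

$$\sum_x\psi_B(x)f(x)=\sum_{x,i}u_i'(x)\big(\psi_B(x)-\psi_B(x+e_i)\big).$$

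So in $\operatorname{div}y$ the terms at the endpoints $c_B$ cancel. The terms at the endpoints $c(x)$ vanish because $\sum_B\psi_B=1$. Thus $\operatorname{div}y=f$, and

$$v=\kappa*(\chi u+y)\in Z.$$

The part of $y$ indexed by $x$ is supported within distance $C\ell$ of $x$. The sum of its absolute values is $\lesssim\theta(x):=\ell|f(x)|+|u'(x)|$. At every cell $x$, therefore,

$$|(\kappa*y)(x)|+\ell^2|\Delta(\kappa*y)(x)|\lesssim\ell^{-d}\sum_{|x'-x|\le C\ell}\theta(x').$$

By Young's inequality, the right side has norm $\lesssim|\theta|\lesssim|u|_\Sigma\lesssim\mathcal E$. This completes the proof of (4.2).

**Verification of the hypotheses.** For $u\in V$ write $\mathbf x=U^TD^{1/2}u$, and define the SPD matrix $L$ by $|L\mathbf x|=|\Delta u|$. Recall that $D\approx I$.

Condition (H2) follows from (4.2) with $Y=Z$ and $t=\ell^4$. Condition (H3), with $J=2q$, follows from (4.4). The second part of (H1) follows from (4.1).

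For the first part, (3.1) and (4.2) with $Y=V$ give

$$\langle\phi(tL^2)\mathbf x,\mathbf x\rangle\lesssim\langle\phi(t\Delta^2)u,u\rangle\qquad(t>0).$$

Integrating by means of (3.2), we obtain

$$\langle L\mathbf x,\mathbf x\rangle\lesssim\langle-\Delta u,u\rangle=|\nabla u|^2\le\beta\langle M\mathbf x,\mathbf x\rangle.$$

Theorem 3.3 now yields the main result.

**Theorem 4.1.** *Let $d\ge2$, and let $\Omega$ be a finite union of blocks, of width at most $\Lambda$. Let $h=2^{-q}$ with $q\ge4$, and let $Q$ satisfy (4.1). There are $k_0,C,\gamma>0$, depending only on $d$, $\Lambda$ and $\beta$, with the following property. For $k\ge k_0$ and $J=2q$, the cycle (1.2), which has fewer than $4k\log_2(1/h)$ SIMPLE steps,*

1. *satisfies $\|Ee\|_*\le Ck^{-\gamma}\|e\|_*$ for every admissible error, and*
2. *gives a preconditioned matrix whose eigenvalues all lie in the disc $|\lambda-1|\le Ck^{-\gamma}$.*

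*In particular, with $k$ fixed so that $Ck^{-\gamma}\le1/2$, repeated cycles reduce an admissible error by a factor $\varepsilon\le1/2$ in $O(\log(1/h)\log(1/\varepsilon))$ steps.*

**Example 4.1.** The staggered-grid Oseen matrix is $Q=-\Delta+Q_{\rm wall}+Q_{\rm conv}$, restricted to $V$. The ghost-cell term $Q_{\rm wall}$ is diagonal, has entries in $[0,2d]$, and is supported next to the walls. The convection term is

$$(Q_{\rm conv}u)_f=\tfrac12\sum_{f'}\big(F_{ff'}-\vartheta|F_{ff'}|\big)(u_{f'}-u_f).$$

The sum runs over the $2d$ parallel faces next to the face $f$. Central differences have $\vartheta=0$ and upwind differences have $\vartheta=1$. The fluxes of a discretely divergence-free wind satisfy

$$F_{ff'}=-F_{f'f},\qquad\sum_{f'}F_{ff'}=0,\qquad|F_{ff'}|\le h\,\mathrm{Re},$$

where the Reynolds number $\mathrm{Re}$ is the maximal wind speed divided by the viscosity.

Both added terms have nonnegative quadratic forms. By (4.3) with $\ell=2$ and $w=u$, we have $|Q_{\rm wall}u|\lesssim|\Delta u|$. By (4.4),

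$$|Q_{\rm conv}u|+|Q_{\rm conv}^Tu|\lesssim h\,\mathrm{Re}\,|\nabla u|\lesssim\mathrm{Re}\,|\Delta u|.$$

So (4.1) holds with $\beta\le C(d,\Lambda)(1+\mathrm{Re})$. No smallness of $\mathrm{Re}$ is required.

**Remark 4.1.** In physical units, and up to a common factor, $\|e\|_*^2$ is equivalent to the discrete form of $\|\nabla e_u\|_{L^2}^2+h^2\|\nabla(e_p/\nu)\|_{L^2}^2$, where $\nu$ is the viscosity. The theorem covers cavities, steps and arrays of block obstacles. It is uniform over channel networks of bounded width and arbitrary length.

## 5 Lower bounds.

**Example 5.1.** Take the Stokes matrix of Example 4.1, so that $F=0$ and $M$ is SPD with $\|M\|\lesssim1$. Constants depend only on $d$ and $\Lambda$. Fix any $\tau\ge0$ and $\omega>0$. Let $E_0$ be the matrix of (2.2), and suppose that its spectral radius $\rho$ is less than 1.

The discrete curl and the discrete gradient of a smooth bump inside one block show that

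$$\lambda:=\lambda_{\min}(M_{22})\lesssim h^2,\qquad\lambda_{\min}(M_{11})\lesssim h^2.$$

For every pressure $p$, with coordinate $g$,

$$\langle\widehat M_{11}g,g\rangle=\max_{u\ne0}\frac{\langle p,\operatorname{div}u\rangle^2}{\langle Qu,u\rangle}\lesssim|p|^2.$$

If $p$ is supported on the cells with even coordinates, then $|p|\le|Gp|\lesssim|g|$. These pressures form a space of dimension $\gtrsim n$. The minimax principle therefore gives $\operatorname{tr}\widehat M_{11}^{-1}\gtrsim n$ and $m\gtrsim n$.

We first bound $\omega$. With $H=(M+\tau I)^{-1}$ and $\theta\ge1$, the Schur complement of the second diagonal block in $E_0+\theta I$ is

$$(1+\theta)I-\omega H_{11}+\omega\tau H_{12}(\theta I+\tau H_{22})^{-1}H_{21}.$$

It is symmetric, nonsingular because $\rho<1$, and positive definite for large $\theta$. Hence it is positive definite at $\theta=1$. We have $\tau(I+\tau H_{22})^{-1}\le\frac12H_{22}^{-1}$ and $H_{12}H_{22}^{-1}H_{21}\le H_{11}$. It follows that $\omega H_{11}<4I$. Since $H_{11}\ge(M_{11}+\tau I)^{-1}$,

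$$\omega\lesssim\tau+h^2.\tag{5.1}$$

Next put $\Gamma=M_{22}^{-1}M_{21}$, so that $\|\Gamma\|^2\le\|M\|/\lambda$. Solving (2.2) gives

$$Y:=(I-E_0)^{-1}=\begin{pmatrix}(\widehat M_{11}^{-1}+\tau I)/\omega&-\tau\Gamma^T\\\Gamma/\omega&I+\tau M_{22}^{-1}\end{pmatrix}.$$

Let $\mu\le1/(1-\rho)$ be the spectral radius of $Y$. Taking the trace shows that $\mu\gtrsim(1+\tau)/\omega$.

We claim that also $\mu\gtrsim\theta_0:=\tau/(2\lambda)$. This is clear unless $\theta_0\ge C_2(1+\tau)/\omega$, with $C_2$ a large constant. In that case $\|Y_{11}\|\le\theta_0/2$. For $\theta\ge\theta_0$ consider the symmetric Schur complement

$$Y_{22}-\theta I-(\tau/\omega)\,\Gamma(\theta I-Y_{11})^{-1}\Gamma^T.$$

At $\theta=\theta_0$, the matrix $Y_{22}-\theta_0I$ has an eigenvalue above $\theta_0$. The last term has norm at most $4\|M\|/\omega<\theta_0$. So the Schur complement has a positive eigenvalue at $\theta_0$, and it is negative definite for large $\theta$. Therefore $Y$ has an eigenvalue above $\theta_0$, which proves the claim.

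Combining both bounds with (5.1),

$$\frac1{1-\rho}\gtrsim\frac{\tau}{h^2}+\frac1{\tau+h^2}\gtrsim\frac1h.$$

**Proposition 5.1.** *Consider the staggered-grid Stokes problem on a domain as in Theorem 4.1. For all constant factors $0<\alpha_u\le1$ and $\alpha_p>0$, even if they depend on $h$, the SIMPLE iteration matrix has spectral radius at least $1-C(d,\Lambda)h$.*

**Example 5.2.** Take $D=I$, and let $M$ be the direct sum of the matrices

$$2^{-j}\begin{pmatrix}\sqrt5&2\\2&\sqrt5\end{pmatrix},\qquad j=1,\dots,J.$$

In each summand, the first coordinate belongs to block 1 and the second to block 2. The summands are comparable to multiples of $I$. So (H1)–(H3) hold with $L=M$ and an absolute constant $K$.

Consider any $N$ steps with $\omega_i=\tau_i$, and put $\epsilon_i=\min(2^j\tau_i,(2^j\tau_i)^{-1})$. Averaging over $j$, we find a summand for which $\sum_i\epsilon_i\le4N/J$. Use the coordinates $(2^jg,v)$ on this summand. Step $i$ is then within $C\epsilon_i$ of one of the limits (2.4), namely

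$$\begin{pmatrix}1\\2\end{pmatrix}\begin{pmatrix}1&0\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}-2\\1\end{pmatrix}\begin{pmatrix}0&1\end{pmatrix}.$$

A product of these projections that switches $l$ times between them has norm at most $5\cdot2^l$. Its trace has modulus at least $2^l$. Expanding the product of the actual steps in the perturbations, we see that its trace has modulus at least

$$2^l\big(1-C(e^{CN/J}-1)\big).$$

This is at least $1/2$ when $N/J$ is small enough.

**Proposition 5.2.** *There are absolute constants $K$ and $c>0$ with the following property. For every $J$, some SPD matrix $M$ satisfies (H1)–(H3), and every sequence of at most $cJ$ steps with $\alpha_u+\alpha_p=1$ has spectral radius at least $1/4$ for this $M$.*

## 6 Concluding remarks.

SIMPLER uses only the two ends of the range of relaxation factors. For the problems of Section 4, visiting the scales between them clusters the whole spectrum around 1, uniformly in the mesh size and over domains of bounded width. For the Stokes equations, the number of SIMPLE steps drops from at least order $1/h$ to order $\log(1/h)$.

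We have not computed $k_0$, which may grow rapidly with the Reynolds number, and we report no numerical tests. The matrix $Q$ is fixed during a cycle. The results therefore apply to individual Picard linearizations that satisfy (4.1), and not to the nonlinear iteration that updates $Q$ at every step. Proposition 5.2 shows that the logarithm is necessary under the hypotheses of Theorem 3.3. Whether it is necessary for the staggered-grid Stokes matrix itself remains open.
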